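# Dynamic pricing with finite price sets: the minimax regret

Claude

*Autonomous unpublished manuscript*

**Abstract** A seller has $x$ perishable units in each of $n$ seasons of $T\ge x$ periods, and chooses among $\kappa$ prices in $(0,1]$ whose purchase probabilities are unknown. Avramidis and den Boer (2021) bounded the regret against the optimal dynamic policy by $O((n^2\log n)^{1/3})$ and asked whether this rate can be improved. We give a strategy whose regret is at most an absolute constant times $\min\{xn,\sqrt{\kappa xn}\}$. The bound has no logarithmic factor, no additive term and no dependence on $T$. For all $\kappa\ge2$, $x$, $T$ and $n$, it is sharp for some price set. We also show that, for every fixed set of at least two prices and every fixed inventory, the minimax regret is $n^{x/(2x+1)}+\sqrt{n/T}$ up to a factor $O(\log^3n)$, uniformly in $T$. With long seasons, the optimal exponent is therefore below $1/2$ and is determined by the inventory.

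**Keywords** Dynamic pricing · Markov decision process · Minimax regret · Perishable inventory

## 1 Introduction

### 1.1 Background

When stock is limited and expires at a deadline, the best price changes with the remaining time and the remaining inventory. A seller who knows the demand at each price finds it by dynamic programming. A seller who does not, but who faces the same market repeatedly, can learn the demand from sales. The question is how much revenue this learning must cost.

Avramidis and den Boer (2021) studied this question for a finite price set and Bernoulli demand, with no relation assumed between the demands at different prices. Their strategy samples all prices equally and then follows the solution of an estimated dynamic program. Their Theorem 1 bounds its regret by a multiple of $(n^2\log n)^{1/3}$. They ask for a better rate and for a lower bound that applies to all strategies. They also suggest that the linear growth of their constant in $T$ is unavoidable.

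### 1.2 Overview of contributions

Scale the highest price to one, and assume without loss of generality that $x\le T$.

Theorem 1 gives a strategy with regret $O(\min\{xn,\sqrt{\kappa xn}\})$, where the constant is absolute. Theorem 2 shows that no smaller function of $(\kappa,x,T,n)$ is a valid bound for all price sets. The main difficulty is to cover every $n$. A dynamic program may rely for a whole season on a price that has barely been tried, and charging one lost season to each price would add a term $\kappa x$. We avoid this term through a preliminary phase, which limits how much any nearly optimal season can rely on poorly estimated prices.

Theorem 3 concerns a given price set and a given inventory, where more can be gained. It shows that the minimax regret is
$$n^{x/(2x+1)}+\sqrt{n/T}$$
up to a factor $O(\log^3 n)$. For long seasons, the exponent is $1/3$ with one unit, $2/5$ with two units and $3/7$ with three. The reason is that the marginal value of a unit changes as the deadline approaches, so two distinct prices cannot remain almost equally good for long.

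All upper bounds are uniform over the demand vector. We treat identical seasons only, and we do not optimize constants or the power of the logarithm in Theorem 3.

### 1.3 Related literature

For fixed $\kappa$, $x$ and $T$, regret $\widetilde O(\sqrt n)$ already follows from general results on reinforcement learning (Azar et al. 2017), with polynomial factors in the other parameters. The bound of Zhou and Gu (2022) for linear mixture models depends only logarithmically on $T$. With $\kappa$ unknown parameters and season revenue at most $x$, it reads $\widetilde O(\kappa x\sqrt n+\kappa^2x)$. Theorem 1 gains a factor $\sqrt{\kappa x}$ in the first term, and removes the second term and the logarithms. Theorem 3 improves the exponent of $n$ itself.

Repeated seasons also appear in den Boer and Zwart (2015), who obtain polylogarithmic regret for parametric demand, and in Li and Cheung (2025), who analyze the Bellman equation of a contextual model. Shimizu et al. (2024) allow demand to vary within a season and prove Bayesian regret $O(n\sqrt T+T\sqrt{n\kappa\log\kappa})$. For a single season, Badanidiyuru et al. (2018) obtain $\widetilde O(\sqrt{\kappa x})$. The last two analyses use a fluid relaxation, whose error accumulates linearly in $n$.

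Several of our tools are borrowed. Removing logarithms through a confidence level that falls with the sample size is the idea of Audibert and Bubeck (2009). Updating when a count doubles is as in Jaksch et al. (2010). Our preliminary phase combines optimism under resource constraints (Agrawal and Devanur 2014) with gradient updates of a bid price (see Balseiro et al. 2023). The lower bounds use the change of measure of Auer et al. (2002). Section 5 compares trajectories in Hellinger distance, as do Foster et al. (2021) and, for optimistic policies, Hu and Ghuge (2026). It is known that rare near-ties lead to fast rates (Goldenshluger and Zeevi 2009). Such a margin condition is usually an assumption, whereas here we prove one for every demand vector.

**The remainder of this paper** The model is in Sect. 2 and the strategy in Sect. 3. Section 4 proves Theorems 1 and 2, and Sect. 5 proves Theorem 3. A moment bound is deferred to the Appendix.

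**Notation** We write $y^+:=\max\{y,0\}$, and $\mathrm{Bin}(k,\gamma)$ for a binomial random variable. The relation $a\lesssim b$ means $a\le Kb$ for a constant $K$. This constant is absolute, except in Sect. 5, where it may depend on the price set and on $x$.

## 2 Problem formulation

**Basic elements** The prices are $0<p_1<\dots<p_\kappa=1$, and the purchase probabilities form an unknown vector $\boldsymbol\lambda\in\boldsymbol\Lambda:=[0,1]^\kappa$. Action $0$ shuts off demand: $p_0=\lambda_0=0$. The number of seasons $n$ is known. Each season starts with $x$ units and lasts $T$ periods, after which leftover units are lost. At most $T$ units can be sold in a season, so we assume $x\le T$.

At the start of period $u$, the season has $t_u$ periods and $C_u$ units left. The seller uses the past observations to choose $A_u\in\{0,\dots,\kappa\}$, observes $D_u\sim\text{Bernoulli}(\lambda_{A_u})$, and earns $p_{A_u}D_u$. As in the strategies of Avramidis and den Boer, $A_u=0$ whenever $C_u=0$, so nothing is learned after a stock-out. Among our lower bounds, only the term $\sqrt{n/T}$ in Theorem 3 uses this restriction.

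**Optimal solution under full information** For $\boldsymbol\mu\in\boldsymbol\Lambda$, with $\mu_0:=0$, let
$$g(z)=g_{\boldsymbol\mu}(z):=\max_{0\le a\le\kappa}\mu_a(p_a-z).$$
This function is convex, nonincreasing and 1-Lipschitz, and it vanishes for $z\ge1$. The optimal value $V_{t,c}=V_{t,c}(\boldsymbol\mu)$ with $t$ periods and $c$ units left satisfies
$$V_{0,c}=0,\qquad V_{t+1,c}=V_{t,c}+g(z_{t,c}),\tag{1}$$
where $z_{t,c}:=V_{t,c}-V_{t,c-1}$ for $c\ge1$, and $z_{t,0}:=1$. In state $(t,c)$, the optimal policy $\pi(\boldsymbol\mu)$ takes the smallest action that attains $g(z_{t-1,c})$.

By (1), $z_{t+1,c}=\Psi(z_{t,c},z_{t,c-1})$, where $\Psi(y,y'):=y+g(y)-g(y')$. The map $\Psi$ is nondecreasing in both arguments, and $\Psi(y,y)=y$. Induction on $t$ gives the familiar monotonicity (cf. Gallego and van Ryzin 1994)
$$0\le z_{t,c}\le z_{t+1,c}\le z_{t,c-1}\le1.\tag{2}$$

Let $Y$ be the revenue earned from state $(t,c)$ to the end of the season, under any actions, and put $z_u:=z_{t_u-1,C_u}(\boldsymbol\mu)$. Telescoping (1) gives, on every sample path,
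$$V_{t,c}(\boldsymbol\mu)-Y=\sum_u\big[g_{\boldsymbol\mu}(z_u)-D_u(p_{A_u}-z_u)\big].\tag{3}$$
Taking expectations under demand $\boldsymbol\lambda$ and policy $\pi(\boldsymbol\lambda)$ yields
$$V_{t,c}(\boldsymbol\lambda)-V_{t,c}(\boldsymbol\mu)\le\mathbb E_{\pi(\boldsymbol\lambda)}\sum_u(\lambda_{A_u}-\mu_{A_u})^+.\tag{4}$$

**Performance measure** Let $V:=V_{T,x}(\boldsymbol\lambda)$, and let $Y_s$ be the revenue in season $s$. The regret of a strategy $\sigma$ and the minimax regret are
$$\mathcal R_n(\sigma;\boldsymbol\lambda):=nV-\mathbb E\sum_{s=1}^nY_s,\qquad \mathcal R_n^*:=\inf_\sigma\sup_{\boldsymbol\lambda\in\boldsymbol\Lambda}\mathcal R_n(\sigma;\boldsymbol\lambda).$$
The *gap* of action $a$ in state $(t,c)$ is $g_{\boldsymbol\lambda}(z)-\lambda_a(p_a-z)\ge0$, with $z=z_{t-1,c}(\boldsymbol\lambda)$. By (3), the regret is the expected sum of the gaps of the chosen actions.

## 3 Proposed pricing strategy

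Put $\rho:=x/T$ and $B:=\max\{1,\sqrt{xn/\kappa}\}$. For $j\ge0$ define
$$b_j:=2^{j+6}B^{2/3},\qquad \beta_j:=B^{1/2}b_j^{-3/4}=2^{-3(j+6)/4}<1/22.$$

A period $u$ in which price $i$ is posted adds $D_u+\rho$ to the *exposure* of that price. A season produces at most $2x$ exposure in total, however long it is. The *level* of a price is the largest $j$ such that its exposure is at least $b_j$, or $-1$ if there is no such $j$.

Let $\nu_{i,j}$ be the number of postings that price $i$ needs to reach level $j$. Then $\widehat\ell_{i,j}:=b_j/\nu_{i,j}$ estimates $\ell_i:=\lambda_i+\rho$. Our optimistic estimate of $\lambda_i$ is $\mu_{i,j}$, the point of $[0,1]$ nearest to $(1+\beta_j)\widehat\ell_{i,j}-\rho$. Define an index and a bid price by
$$I_{i,j}(w):=\mu_{i,j}(p_i-w)+15\beta_j(\mu_{i,j}+\rho),\qquad w_u:=\begin{cases}\min\{2,(\rho t_u-C_u)^+/\sqrt x\},&C_u>0,\\2,&C_u=0.\end{cases}$$

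STRATEGY $\sigma$.

*Step 1 (Initialization).* Set $\tau:=\min\{n,\lceil66\sqrt{\kappa n}\rceil\}$.

*Step 2 (Paced exploration).* In each period $u\le\tau T$ with $C_u>0$, post a price of level $-1$ if there is one. Otherwise, evaluate $I_{i,j}(w_u)$ for each price $i$ at its current level $j$. Post a price with the largest index, or shut off if no index is positive.

*Step 3 (Exploitation).* At the start of each season $s>\tau$, let $j(s,i)$ be the level of price $i$, and let $\boldsymbol\mu^s:=(\mu_{i,j(s,i)})_i$. Apply $\pi(\boldsymbol\mu^s)$ throughout the season.

Suppose that Step 3 is reached, so that $\tau<n$. Then $\kappa\le\tau<n$, and all levels are nonnegative. Otherwise only prices of level $-1$ would have been posted, so the total exposure would be less than $\kappa(b_0+2)\le66\kappa B\le\tau x$. But each of the $\tau$ seasons would have produced exposure at least $x$.

The bid price rises when sales run ahead of an even pace. The second term of the index subsidizes prices of low level. A price that still has a low level after Step 2 was rejected despite its subsidy, and the analysis uses this fact.

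## 4 Performance analysis

### 4.1 Upper bound

**Theorem 1** *There is an absolute constant $K_1$ such that, for every price set, all $x\le T$ and all $n\ge1$,*
$$\sup_{\boldsymbol\lambda\in\boldsymbol\Lambda}\mathcal R_n(\sigma;\boldsymbol\lambda)\le K_1\min\{xn,\sqrt{\kappa xn}\}.$$

The bound $xn$ is trivial, so we assume $xn\ge\kappa$. The target is then $\kappa B=xn/B=\sqrt{\kappa xn}$. We first control the estimation error (Proposition 1), the loss from pacing (Proposition 2) and the outcome of Step 2 (Proposition 3).

Draw an infinite sequence of demands for each price in advance, so that $\widehat\ell_{i,j}$ is defined even for levels that are never reached. Put
$$\xi_{i,j}:=\max\Big\{\frac{\widehat\ell_{i,j}}{\ell_i},\frac{\ell_i}{\widehat\ell_{i,j}}\Big\}-1,\qquad\delta_{i,j}:=\beta_j+2\xi_{i,j},$$
$$v_{i,j}:=(\xi_{i,j}-\beta_j)^+,\qquad v_i:=\sum_{j\ge0}v_{i,j}.$$
Set $\delta_{i,-1}:=1$. Let $\delta_u:=\delta_{i,j}$ if $A_u=i$ and price $i$ has level $j$ at the start of period $u$. For action $0$, these quantities and $\ell_0$ are zero.

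**Proposition 1** (Estimation error) *For all prices $i$ and all $j\ge0$,*
$$|\mu_{i,j}-\lambda_i|\le\ell_i\delta_{i,j},\qquad \ell_i\le(1+v_i)(\mu_{i,j}+\rho),\qquad\lambda_i-\mu_{i,j}\le\ell_iv_i.\tag{5}$$
*Moreover,*
$$\mathbb Ev_i^2\lesssim B^{-2},\qquad \mathbb E\sum_{u=1}^{nT}\ell_{A_u}\delta_u\lesssim\kappa B.\tag{6}$$

**Proof of Proposition 1** We have
$$\frac{\ell_i}{1+v_{i,j}}\le(1+\beta_j)\widehat\ell_{i,j}\le(1+\delta_{i,j})\ell_i.$$
The number $\mu_{i,j}+\rho$ lies between the middle expression and $\ell_i$, so it obeys the same bounds. This gives (5).

The Appendix shows that $\mathbb E\xi_{i,j}^8\lesssim b_j^{-4}$. Since $v_{i,j}\le\min\{\xi_{i,j},\xi_{i,j}^4/\beta_j^3\}$, Minkowski's inequality gives
$$(\mathbb Ev_i^2)^{1/2}\lesssim\sum_j\min\{b_j^{-1/2},\,b_j^{1/4}B^{-3/2}\}\lesssim1/B.$$
The last step holds because the terms decay geometrically on both sides of $b_j=B^2$.

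Since $A_u$ and $\delta_u$ are determined by the past, the second expectation in (6) equals $\mathbb E\sum_u(D_u+\rho)\delta_u$. The total exposure is at most $2xn$. A price gathers at most $66B$ exposure at level $-1$, and at most $3b_j$ at level $j\ge0$. For $j\ge0$,
$$\delta_{i,j}\le3/B+\beta_j\mathbb 1_{[b_j\le B^2]}+2\min\{\xi_{i,j},B^3\xi_{i,j}^4\}.$$
The expectation is therefore at most a constant times
$$\frac{xn}B+\kappa\Big(B+\sum_{j:\,b_j\le B^2}B^{1/2}b_j^{1/4}+\sum_j\min\{b_j^{1/2},B^3/b_j\}\Big)\lesssim\kappa B.\qquad\square$$

Define
$$f_a(w):=\rho w+\lambda_a(p_a-w),\qquad f:=\max_af_a,\qquad f^*:=\min_{0\le w\le2}f(w).$$
Note that $f^*\le f(1)=\rho$.

**Proposition 2** (Pacing) *In any season, under any actions,*
$$Y_s\ge\sum_u\big[\rho w_u+D_u(p_{A_u}-w_u)\big]-3\sqrt x.\tag{7}$$
*In addition, $Tf^*-3\sqrt x\le V\le Tf^*$.*

**Proof of Proposition 2** Let $\Phi(y):=\int_0^y\min\{2,r^+/\sqrt x\}\,dr$. Then $\Phi(y)\ge\max\{0,2y-2\sqrt x\}$, and $\Phi'$ is $x^{-1/2}$-Lipschitz. The process $\rho t_u-C_u$ starts at zero and has increments $D_u-\rho$, whose squares sum to at most $2x$. Let $Q$ be its value after the last period with $C_u>0$. Taylor's formula gives
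$$\Phi(Q)\le\sum_{u:\,C_u>0}w_u(D_u-\rho)+\sqrt x.$$
If $t>0$ periods remain at that moment, then $Q=\rho t$, and these periods contribute $-2Q$ to $\sum_uw_u(D_u-\rho)$. In all cases the full sum is at least $-3\sqrt x$, which is (7).

Choosing $A_u$ to attain $g_{\boldsymbol\lambda}(w_u)$ in (7) gives $V\ge Tf^*-3\sqrt x$. For fixed $w\ge0$ we have $Y_s\le xw+\sum_uD_u(p_{A_u}-w)$, so $V\le Tf(w)$. $\square$

**Proposition 3** (Outcome of exploration) *The regret in the first $\tau$ seasons is $\lesssim\kappa B$. Suppose $\tau<n$, and let $J_i$ be the level of price $i$ after season $\tau$. Then there are $w\in[0,2]$, $G\ge0$ and $h_1,\dots,h_\kappa\ge0$, determined by $\boldsymbol\lambda$ and the first $\tau$ seasons, such that*
$$\lambda_i(p_i-w)+\ell_ih_i\le G,\qquad h_i\ge6(\beta_{J_i}-v_i)\qquad(1\le i\le\kappa),\tag{8}$$
*and such that $\Gamma:=xw+TG$ satisfies $\Gamma\ge V$ and $\mathbb E(\Gamma-V)\lesssim B$.*

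**Proof of Proposition 3** *Step 1.* We use (5), $15\beta_j\le1$ and $\beta_j\le\delta_{i,j}\le3\beta_j+2v_{i,j}$. For $w\in[0,2]$ they give
$$6\ell_i(\beta_j-v_i)\le\ell_i(15\beta_j-3\delta_{i,j})\le I_{i,j}(w)-\lambda_i(p_i-w)\le18\ell_i\delta_{i,j}.\tag{9}$$

Call a period $u\le\tau T$ *regular* if $C_u>0$ and no price has level $-1$. In a regular period, let $G_u$ be the positive part of the largest index, and let $\widehat\varphi_u:=\min\{2\rho,\rho w_u+G_u\}$. In other periods, let $\widehat\varphi_u:=2\rho$. In all periods, let $\varphi_u:=\min\{2\rho,f(w_u)\}\ge f^*$. Then
$$\widehat\varphi_u\le f_{A_u}(w_u)+18\ell_{A_u}\delta_u.$$
In regular periods this follows from (9). If $C_u=0$, the right side equals $2\rho$. If a price of level $-1$ is posted, then $\delta_u=1$ and the right side is at least $2\rho$. By (6), (7) and $\tau\sqrt x\lesssim\kappa B$,
$$\mathbb E\sum_{u\le\tau T}\widehat\varphi_u-\mathbb E\sum_{s\le\tau}Y_s\lesssim\kappa B.\tag{10}$$

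*Step 2.* We claim that, for all real $y$ and all $\eta>0$,
$$\mathbb P(\widehat\varphi_u\le y,\ \varphi_u>y+\eta)\lesssim\min\{1,\rho^2/(B\eta)^2\}.\tag{11}$$
On this event $\widehat\varphi_u<2\rho$, so $u$ is regular and $\widehat\varphi_u=\rho w_u+G_u$. It follows that
$$f_a(w_u)\le\widehat\varphi_u+3\rho v_a\quad\text{for every action }a.$$
This is clear if $p_a\le w_u$. Otherwise (5) gives $\lambda_a(p_a-w_u)\le(1+v_a)G_u+\rho v_a$, and $G_u\le2\rho$.

Each set $\{w\in\mathbb R:f_a(w)>y+\eta\}$ is a half-line, empty, or all of $\mathbb R$. The union of these sets is thus the union of at most two of them, with *nonrandom* indices $a,a'$. On the event in (11), $w_u$ lies in this union, so $\max\{v_a,v_{a'}\}>\eta/(3\rho)$. Now (6) and Markov's inequality prove (11), with no union bound over all prices.

Take $y=f^*-2\eta$ and then $y=f^*+\eta$ in (11), and integrate over $\eta$. This gives
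$$\mathbb E(f^*-\widehat\varphi_u)^+\lesssim\rho/B,\qquad\mathbb E(\varphi_u-f^*)\lesssim\mathbb E(\widehat\varphi_u-f^*)^++\rho/B.\tag{12}$$
We have $\tau T\rho/B\le\kappa B$ and $V\le Tf^*$. So (10) and the first part of (12) prove the regret claim.

*Step 3.* Since $\mathbb EY_s\le Tf^*$, inequality (10) also gives $\mathbb E\sum_{u\le\tau T}(\widehat\varphi_u-f^*)\lesssim\kappa B$. Both parts of (12) then yield
$$\mathbb E\sum_{u\le\tau T}\big(\max\{\varphi_u,\widehat\varphi_u\}-f^*\big)\lesssim\kappa B.$$
Put $\Gamma:=T\min_{u\le\tau T}\max\{\varphi_u,\widehat\varphi_u\}\in[Tf^*,2x]$. By Proposition 2 and $\kappa\le\tau<n$,
$$\mathbb E(\Gamma-V)\lesssim\kappa B/\tau+\sqrt x\lesssim B.$$

If $\Gamma=2x$, take $w=3/2$, $G=\rho/2$ and $h_i=1/2$. Otherwise, a minimizing period $u$ is regular and neither cap at $2\rho$ is active. In that case take
$$w=w_u,\qquad G=\max\{G_u,g_{\boldsymbol\lambda}(w_u)\},\qquad h_i=\frac{G-\lambda_i(p_i-w)}{\ell_i}.$$
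Then (8) follows from (9), since price $i$ has level at most $J_i$ in period $u$. In both cases $\Gamma=xw+TG$. $\square$

**Proof of Theorem 1** By Proposition 3, only the seasons $s>\tau$ remain, and we may assume $\kappa<n$. Sums over $u$ below run over season $s$, and $h_0:=0$.

*Step 1.* Let $N_i^*$ be the expected number of postings of price $i$ in one season under $\pi(\boldsymbol\lambda)$. These numbers are nonrandom, and $\sum_iN_i^*\ell_i\le2x$. By (4)–(6),
$$V-V_{T,x}(\boldsymbol\mu^s)\le U:=\sum_iN_i^*\ell_iv_i,\qquad\mathbb EU\lesssim x/B.$$
Let $E_s:=\sum_u\ell_{A_u}\delta_{A_u,j(s,A_u)}$. Apply (3) with $\boldsymbol\mu=\boldsymbol\mu^s$, and use (5):
$$V-Y_s\le U+E_s+\sum_u(\lambda_{A_u}-D_u)(p_{A_u}-z_u).\tag{13}$$
The last sum has mean zero, and $n\,\mathbb EU\lesssim\kappa B$. It remains to prove $\mathbb E\sum_sE_s\lesssim\kappa B$.

*Step 2.* Define the martingale sums
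$$M_s:=\sum_u(D_u-\lambda_{A_u})(z_u-w),\qquad M_s':=\sum_u(\lambda_{A_u}-D_u).$$
Both have second moment at most $4x$, because $\mathbb E\sum_u\lambda_{A_u}\le x$. Also $\sum_u\ell_{A_u}\le2x+M_s'$. Sum the first part of (8) along the season, and then use $\sum_uD_u\le x$ and (13):
$$\sum_u\ell_{A_u}h_{A_u}\le\Gamma-Y_s+\sum_u(D_u-\lambda_{A_u})(p_{A_u}-w)\le\Gamma-V+U+E_s+M_s.\tag{14}$$

*Step 3.* Put $\alpha_{s,i}:=\beta_{j(s,i)}/\beta_{J_i}\le1$ and $\zeta_{s,i}:=3\alpha_{s,i}v_i+2v_{i,j(s,i)}$. The second part of (8) gives
$$\delta_{i,j(s,i)}\le3\beta_{j(s,i)}+2v_{i,j(s,i)}\le\tfrac12\alpha_{s,i}h_i+\zeta_{s,i}.$$
Let $\alpha_s$ and $\zeta_s$ be the maxima of $\alpha_{s,i}$ and $\zeta_{s,i}$ over the prices whose level rises during season $s$, or zero if there are none. For every other price, the error in $E_s$ equals the current error $\delta_u$. Hence
$$E_s\le\sum_u\ell_{A_u}\delta_u+\tfrac12\alpha_s\sum_u\ell_{A_u}h_{A_u}+\zeta_s\sum_u\ell_{A_u}.$$
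After inserting (14), the coefficient of $E_s$ on the right is at most $1/2$. Therefore
$$E_s\le2\sum_u\ell_{A_u}\delta_u+\alpha_s\big(\Gamma-V+U+|M_s|\big)+2\zeta_s\big(2x+|M_s'|\big).\tag{15}$$

A price leaves each level at most once, and $\sum_{k\ge0}2^{-3k/4}<3$. So, on every sample path,
$$\sum_s\alpha_s^2\le\sum_s\alpha_s\le3\kappa,\qquad\sum_s\zeta_s\le11\sum_iv_i,\qquad\sum_s\zeta_s^2\le121\sum_iv_i^2.$$
Sum (15) over $s$. Apply (6), Proposition 3 and, for the martingale terms, the Cauchy–Schwarz inequality:
$$\mathbb E\sum_sE_s\lesssim\kappa B+\kappa\Big(B+\frac xB\Big)+\sqrt{\kappa xn}+\frac{\kappa x}B+\frac{\sqrt{\kappa xn}}B.$$
Since $1\le x\le B^2$, the right side is $\lesssim\kappa B$. $\square$

### 4.2 Strength of bound

**Theorem 2** *Let $2\le k\le\kappa$, and let $q:=p_{\kappa-k+1}$ be the $k$th highest price. Then*
$$\mathcal R_n^*\ge2^{-16}\,q\,\frac xT\,\min\{xn,\sqrt{kxn}\}.$$
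*The factor $x/T$ can be omitted if $(1-q)e^{-x}\le\sqrt{k/(xn)}$.*

Take $k=\kappa$ and prices close to one. Together with Theorem 1, this shows that the supremum of $\mathcal R_n^*$ over price sets is of exact order $\min\{xn,\sqrt{\kappa xn}\}$, for all $\kappa\ge2$, $x\le T$ and $n$. The same order holds for the uniform grid $p_i=i/\kappa$ whenever $x\ge\log n$ or $x\ge T/2$.

We use a family of demand vectors that will also serve in Sect. 5. Let $0<\epsilon\le1/2$, $0<r\le q/4$ and $\mathcal I:=\{\kappa-k+1,\dots,\kappa-1\}$. Define $\boldsymbol\lambda^0$ by
$$\lambda^0_\kappa=r,\qquad\lambda_i^0=(1-\epsilon)r/p_i\quad(i\in\mathcal I),$$
with zero demand at all other prices. For $i\in\mathcal I$, obtain $\boldsymbol\lambda^i$ by raising coordinate $i$ to $(1+\epsilon)r/p_i$. Write $\mathbb E^i$ for expectation under $\boldsymbol\lambda^i$, and $N_i$ for the total number of postings of price $i$.

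A seller with $c-1$ units can imitate one with $c$ units. So $z_{t,c}$ is at most the expected revenue from the $c$th sale under the optimal policy. For all these vectors, all $t\le T$ and all $c\ge1$, it follows that
$$z_{t,c}\le2rT\,\mathbb P\big(\mathrm{Bin}(T,2r/q)\ge c-1\big)\le q\,\frac{(2rT/q)^c}{(c-1)!}.\tag{16}$$

**Proposition 4** (Cost of indistinguishable demands) *Let $\mathcal G$ be a set of states $(t,c)$ with $t,c\ge1$. Suppose that, at these states and under each of the above vectors, $z=z_{t-1,c}$ satisfies $z\le q/4$ and $(1-q)z\le q\epsilon/4$. Suppose also that each season visits $\mathcal G$ at most $W$ times, and under $\boldsymbol\lambda^0$ exactly $W$ times with probability at least $3/4$. Then a strategy that satisfies*
$$\min_{i\in\mathcal I}\mathbb E^0N_i\le\frac q{64\epsilon^2r}\tag{17}$$
*has regret at least $\epsilon rnW/8$ under one of the vectors.*

**Proof of Proposition 4** Under $\boldsymbol\lambda^0$, each $i\in\mathcal I$ has gap at least $\epsilon r(1-z)$, which is at least $\epsilon r/2$ whenever $z\le q/4$. Under $\boldsymbol\lambda^i$, each action other than $i$ has, on $\mathcal G$, gap at least
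$$r\big[(1+\epsilon)(1-z/q)-(1-z)\big]=r\big[\epsilon(1-z/q)-z(1-q)/q\big]\ge\epsilon r/2.$$

Let $i$ attain the minimum in (17). Let $Z\le nW$ count the visits to $\mathcal G$, and let $Z_i$ count those at which $i$ is posted. If $\mathbb E^0Z_i\ge nW/4$, the claim holds under $\boldsymbol\lambda^0$.

Otherwise $\mathbb E^0(Z-Z_i)\ge nW/2$. The Bernoulli relative entropy satisfies $\mathrm{kl}(y,y')\le(y-y')^2/(y'(1-y'))$. By the chain rule, the relative entropy between the laws of the history under $\boldsymbol\lambda^0$ and $\boldsymbol\lambda^i$ is at most $8\epsilon^2(r/q)\,\mathbb E^0N_i\le1/8$. Pinsker's inequality bounds their total variation distance by $1/4$. Thus $\mathbb E^i(Z-Z_i)\ge nW/4$, and the claim holds under $\boldsymbol\lambda^i$. $\square$

**Proof of Theorem 2** Take $r=2^{-11}qx/T$ and $\epsilon=\frac12\min\{1,\sqrt{k/(xn)}\}$. Every strategy satisfies (17), because $\min_i\mathbb E^0N_i\le2nT/k$. By Markov's inequality, a season under $\boldsymbol\lambda^0$ sells at most $x/2$ units with probability at least $3/4$.

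For the first claim, use $\mathcal G=\{(t,c):1\le t\le\lceil x/2\rceil\le c\}$ and $W=\lceil x/2\rceil$. On this set $z_{t-1,c}=0$.

For the second claim, use all states with $t\ge1$ and $c\ge x/2$, and $W=T$. By (16), $c!\ge(c/e)^c$ and $c\le2^c$, these states have
$$z\le q(2^{-8}e)^c\le qe^{-x}/8.$$
The hypothesis then gives $(1-q)z\le q\epsilon/4$. In both cases Proposition 4 applies and gives the stated bound. $\square$

## 5 Extension

We now fix a price set with $\kappa\ge2$ and an inventory $x$, and let $T$ and $n$ vary. In this regime the factor $x/T$ in Theorem 2 leaves room for a smaller regret. Constants in this section may depend on the prices and on $x$, but not on $T$, $n$ or the demand vector.

For distributions on a finite set, let $H^2(P,Q):=\sum(\sqrt P-\sqrt Q)^2$. We identify a number in $[0,1]$ with the corresponding Bernoulli law.

STRATEGY $\sigma'$.

*Step 1 (Exploration).* Set $L:=\lceil2\log_2n\rceil$. Devote $L$ seasons to each price, posting it as long as stock lasts. Stop if the horizon is reached.

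*Step 2 (Exploitation).* At the start of each later season, let $N_i$ count the postings of price $i$ so far. Let $k_i$ be the largest power of two not exceeding $N_i$, and let $\widehat\lambda_i$ be the mean of the first $k_i$ demands at price $i$. Apply $\pi(\boldsymbol\mu)$, where
$$\mu_i:=\max\{y\in[0,1]:k_iH^2(\widehat\lambda_i,y)\le L\}.$$

**Theorem 3** *Let $\psi:=n^{x/(2x+1)}+\sqrt{n/T}$. There are positive constants $K_2,K_3$, depending only on the price set and on $x$, such that for all $T\ge x$ and $n\ge2$,*
$$K_2\,\psi\le\mathcal R_n^*\le\sup_{\boldsymbol\lambda\in\boldsymbol\Lambda}\mathcal R_n(\sigma';\boldsymbol\lambda)\le K_3\,\psi\log^3n.$$

We first show that near-ties carry little weight (Proposition 5). We then deduce a bound on the loss caused by an estimation error (Proposition 6). In both propositions, $g$ and $z_{t,c}$ refer to a vector $\boldsymbol\mu$.

For $0<\theta<1$, call the state $(t+1,c)$ *$\theta$-tied* if, with $z=z_{t,c}$, two distinct prices $i$ satisfy
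$$\mu_i(p_i-z)\ge(1-\theta)g(z)>0.$$
Let $F_\theta$ be the sum of $g(z_{t,c})$ over the $\theta$-tied states $(t+1,c)$ visited in a season. By (3), $F_\theta\le V_{T,x}(\boldsymbol\mu)\le x$.

**Proposition 5** (Structure of the optimal policy) *Apply $\pi(\boldsymbol\mu)$ under demand $\boldsymbol\mu$.*

*(a) The revenue earned from state $(t,c)$ onward has variance at most $t\,g(z_{t,c})$.*

*(b) There is a constant $K_0\ge1$ such that $g(z_{t,c})\le K_0\mu_ie^{-\mu_it/K_0}$ whenever price $i$ attains $g(z_{t,c})$.*

*(c) $\mathbb EF_\theta\lesssim\theta^{1/x}+1/T$.*

**Proof of Proposition 5** We begin with a comparison. Let $0\le y_0\le y_1\le1$ and $\gamma\in[0,1]$. Suppose that $g(y)-g(y')\ge\gamma(y'-y)$ for all $y_0\le y\le y'\le y_1$. Then
$$z_{t,c}\ge y_0\quad\Longrightarrow\quad z_{t+k,c}\ge m_{k,c}:=y_0+(y_1-y_0)\,\mathbb P\big(\mathrm{Bin}(k,\gamma)\ge c\big).\tag{18}$$
Indeed, for $1\le c'\le c$,
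$$m_{k+1,c'}=m_{k,c'}+\gamma(m_{k,c'-1}-m_{k,c'})\le\Psi(m_{k,c'},m_{k,c'-1}).$$
So (18) follows by induction on $k$, for all $c'\le c$ together, from (2) and the monotonicity of $\Psi$. Since $g$ is convex and $g(1)=0$, any $\gamma\le g(y_1)$ is admissible.

(a) Let $a$ be the action in state $(t,c)$, with $t,c\ge1$. Then
$$g(z_{t,c})\ge\mu_a(p_a-z_{t,c})=(1-\mu_a)g(z_{t-1,c})+\mu_ag(z_{t-1,c-1}).\tag{19}$$
Hence $g(z_{t_u,C_u})$ is a supermartingale. By (3), the centered revenue is a sum of martingale differences. The difference at $(t,c)$ has conditional variance
$$\mu_a(1-\mu_a)(p_a-z_{t-1,c})^2\le(1-\mu_a)g(z_{t-1,c})\le g(z_{t,c}).$$
Summing expectations along the trajectory proves (a).

(b) Put $y:=z_{t,c}$, $\Delta:=p_i-y$ and $k:=\lfloor t/2\rfloor$. We may assume $\Delta>0$ and $\mu_ik>2x$, since otherwise the claim holds for large enough $K_0$. Chernoff's bound gives
$$\eta:=\mathbb P(\mathrm{Bin}(k,\mu_i)<c)\le e^{-\mu_ik/8}\le e^{-1/4}.$$
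As $-\mu_i$ is a subgradient of $g$ at $y$, we can apply (18) on $[0,y]$ with $\gamma=\mu_i$. It gives $z_{k,c}\ge(1-\eta)y$. Apply it again on $[(1-\eta)y,\,y+\Delta/2]$, with $\gamma=\mu_i\Delta/2$:
$$y\ge z_{2k,c}\ge y-\eta+\frac\Delta2\,\mathbb P\big(\mathrm{Bin}(k,\mu_i\Delta/2)\ge c\big)\ge y-\eta+\Big(\frac\Delta2\Big)^{c+1}(1-\eta).$$
The last step keeps each success of $\mathrm{Bin}(k,\mu_i)$ independently with probability $\Delta/2$. Thus $(\Delta/2)^{c+1}\le5e^{-\mu_ik/8}$. Since $g(y)=\mu_i\Delta$ and $c\le x$, this proves (b).

(c) Let $\omega$ be the smallest difference between two prices. Since $F_\theta\le x$, we may assume $4\theta/\omega^2\le2^{-x}$. It suffices to treat one inventory level $c$ and one pair of prices $i<j$. Let $t_1$ and $t_1+k$ be the smallest and largest $t<T$ for which this pair makes $(t+1,c)$ tied. Put $y:=z_{t_1,c}$ and $y':=z_{t_1+k,c}$, so that $y\le y'<p_i$.

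The ratio $(p_i-z)/(p_j-z)$ is less than one. At both $y$ and $y'$, it lies between $(1-\theta)\mu_j/\mu_i$ and $(1-\theta)^{-1}\mu_j/\mu_i$. It therefore falls by at most $2\theta$ between these points. Its derivative there is at most $-\omega$, so $y'-y\le2\theta/\omega$.

Apply (18) on $[y,y+\omega/2]$ with $\gamma=\mu_j\omega/2$. Splitting the $k$ trials into $c$ blocks gives
$$\big(1-e^{-\gamma\lfloor k/c\rfloor}\big)^c\le\mathbb P\big(\mathrm{Bin}(k,\gamma)\ge c\big)\le4\theta/\omega^2.$$
Hence $\mu_j\lfloor k/c\rfloor\lesssim\theta^{1/x}$. There are at most $c\lfloor k/c\rfloor+c$ tied states under consideration, and each has $g(z_{t,c})\le2\mu_j$. All but at most $c$ of them thus contribute $\lesssim\theta^{1/x}$ in total.

It remains to bound the expected contribution of a single tied state $(t+1,c)$. With $z=z_{t,c}$, we have $g(z)\le p_i-z+\theta$, and so
$$z_{t+1,c}\le z+g(z)\le p_i+\theta\le p_j-\omega/2.$$
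Therefore $g(z_{t+1,c})\ge\mu_j\omega/2\ge\omega g(z)/4$. By the supermartingale property (19), and then (1) and (2),
$$\mathbb P\big((t+1,c)\text{ is visited}\big)\,g(z_{t+1,c})\le g(z_{T,x})\le V_{T,x}/T\le x/T.$$
The expected contribution is thus at most $4x/(\omega T)$. $\square$

We need two facts about Hellinger distance. First, for any function $F$ and any $\epsilon>0$,
$$\mathbb E_PF\le\mathbb E_QF+\epsilon\,\mathbb E_QF^2+\big(\max|F|+1/\epsilon\big)H^2(P,Q).\tag{20}$$
This follows from $P-Q=(\sqrt P-\sqrt Q)^2+2\sqrt Q(\sqrt P-\sqrt Q)$ and $2ab\le\epsilon a^2+b^2/\epsilon$. Second, let $P,Q$ be laws of a finite random sequence, and let $P_u,Q_u$ be the conditional laws of its $u$th term given the earlier terms. Then (Foster et al. 2024, Lemma D.2)
$$H^2(P,Q)\le7\,\mathbb E_P\sum_uH^2(P_u,Q_u).\tag{21}$$

**Proposition 6** (Effect of estimation error) *Let $\boldsymbol\mu\ge\boldsymbol\lambda$ coordinatewise. Apply $\pi(\boldsymbol\mu)$ for one season under demand $\boldsymbol\lambda$, with revenue $Y$, and put $\mathcal H:=\mathbb E\sum_uH^2(\lambda_{A_u},\mu_{A_u})$. For all $L\ge1$ and $0<\theta<1$,*
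$$V-\mathbb EY\lesssim L^2\mathcal H/\theta+\theta^{1+1/x}+\theta/T+e^{-L}.$$

**Proof of Proposition 6** Put $L':=3K_0L$, $\epsilon:=\theta/(1+L')$ and
$$\chi(y,t):=K_0y^2t\,e^{-yt/K_0}\,\mathbb 1_{[yt>L']}.$$
Since $\chi(y,t)\lesssim e^{-L}ye^{-yt/(3K_0)}$, we have $\sum_t\chi(y,t)\lesssim e^{-L}$ uniformly in $y\in[0,1]$.

*Step 1.* Define $\mathcal H_{t,c}$ as $\mathcal H$, but starting from state $(t,c)$. Let $\eta_{t,c}:=V_{t,c}(\boldsymbol\mu)-V_{t,c}(\boldsymbol\lambda)$, which is nonnegative by (4).

Let $P$ and $Q$ be the laws of the trajectory of $\pi(\boldsymbol\mu)$ from $(t,c)$, under demands $\boldsymbol\lambda$ and $\boldsymbol\mu$ respectively. Let $F$ be $V_{t,c}(\boldsymbol\mu)$ minus the revenue on this trajectory. Then $|F|\le x$, $\mathbb E_QF=0$ and $\mathbb E_PF\ge\eta_{t,c}$. By (20), (21) and Proposition 5(a), for some constant $K\ge2$,
$$0\le\eta_{t,c}\le\epsilon t\,g(z_{t,c})+K\mathcal H_{t,c}/\epsilon.\tag{22}$$

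*Step 2.* Consider a state $(t+1,c)$ with $c\ge1$. Let $a$ and $a^*$ be the actions of $\pi(\boldsymbol\mu)$ and $\pi(\boldsymbol\lambda)$ there. Put $z:=z_{t,c}(\boldsymbol\mu)$ and $z^*:=z_{t,c}(\boldsymbol\lambda)$, so that $z-z^*=\eta_{t,c}-\eta_{t,c-1}$. The gap of $a$ is
$$d=\big[\lambda_{a^*}(p_{a^*}-z)-g(z)\big]+(\mu_a-\lambda_a)(p_a-z)+(\lambda_{a^*}-\lambda_a)(z-z^*).$$
Note that $p_a\ge z$ unless $\mu_a=0$. By (20) applied to a single demand, the second term is at most $\epsilon g(z)+2H^2(\lambda_a,\mu_a)/\epsilon$. The third term is positive only in the following two cases.

(i) Suppose $\lambda_a>\lambda_{a^*}$ and $z<z^*$. The third term is at most $\lambda_a\eta_{t,c-1}$. By (22), $g(z_{t,c-1})\le g(z)$ and Proposition 5(b), this is at most
$$\epsilon L'g(z)+\chi(\mu_a,t)+K\lambda_a\mathcal H_{t,c-1}/\epsilon.$$

(ii) Suppose $\lambda_a<\lambda_{a^*}$ and $z>z^*$. Then $\lambda_a(p_a-z^*)\ge0$, so $d\le g_{\boldsymbol\lambda}(z^*)$. If $\lambda_{a^*}t>L'$, then Proposition 5(b) for $\boldsymbol\lambda$ gives $d\le\chi(\lambda_{a^*},t)$. If $\lambda_{a^*}t\le L'$, the third term is at most
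$$\lambda_{a^*}(1-\lambda_a)\eta_{t,c}\le\epsilon L'g(z)+K\lambda_{a^*}\mathcal H_{t+1,c}/\epsilon,$$
by (22) and $(1-\lambda_a)\mathcal H_{t,c}\le\mathcal H_{t+1,c}$.

In every case,
$$d\le\big[\lambda_{a^*}(p_{a^*}-z)-(1-\theta)g(z)\big]^++R_{t+1,c},$$
where
$$R_{t+1,c}:=\frac K\epsilon\Big[H^2(\lambda_a,\mu_a)+\lambda_a\mathcal H_{t,c-1}+\mathcal H_{t+1,c}\sum_i\lambda_i\mathbb 1_{[\lambda_it\le L']}\Big]+\sum_i\big[\chi(\mu_i,t)+\chi(\lambda_i,t)\big].$$
If $a=a^*$, then $d=0$. If $a\ne a^*$, then $\lambda_{a^*}\le\mu_{a^*}$ shows that the positive part is at most $\theta g(z)$, and that it vanishes unless the state is $\theta$-tied. Setting $R_{t,0}:=0$ and summing the gaps gives
$$V-\mathbb EY\le\theta\,\mathbb EF_\theta+\mathbb E\sum_uR_{t_u,C_u}.$$

*Step 3.* Apply (20) to $F_\theta\in[0,x]$, with parameter $1/x$. Together with (21) and Proposition 5(c), it gives $\mathbb EF_\theta\lesssim\theta^{1/x}+1/T+\mathcal H$.

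Now sum the three bracketed terms of $R$ along the season and take expectations. The first gives $\mathcal H$. The second gives
$$\mathbb E\sum_uD_u\sum_{u'>u}H^2(\lambda_{A_{u'}},\mu_{A_{u'}})\le x\mathcal H.$$
The third gives at most $\kappa(L'+1)\mathcal H$, because $\mathbb E\mathcal H_{t_u,C_u}\le\mathcal H$ and $\sum_{t\ge0}\lambda_i\mathbb 1_{[\lambda_it\le L']}\le L'+1$. Therefore $\mathbb E\sum_uR_{t_u,C_u}\lesssim L^2\mathcal H/\theta+e^{-L}$. $\square$

**Proof of Theorem 3** *Step 1 (upper bound).* Put $T_i:=\min\{T,1/\lambda_i\}$, with $1/0=\infty$. From any moment on, the conditional expected number of postings of price $i$ in the rest of the season is at most $xT_i$. Call an exploitation season *good* if, at its start,
$$T_i\le N_i\le n^2xT_i\quad\text{and}\quad k_iH^2(\widehat\lambda_i,\lambda_i)\le L\qquad\text{for all }i.$$

If $N_i<T_i$, each of the $L$ exploration seasons of price $i$ had a sale. The first $\lfloor T_i\rfloor$ demands at that price then contain at least $L$ sales, which has probability at most $1/L!\le2/n^2$. By Markov's inequality, $N_i>n^2xT_i$ has probability at most $1/n$. The interval $[T_i/2,n^2xT_i]$ contains $\lesssim L$ powers of two. For each such sample size, Chernoff's bound and $H^2\le\mathrm{kl}$ show that the second condition fails with probability at most $2e^{-L}$.

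A season thus fails to be good with probability $\lesssim1/n$. These seasons and the exploration seasons together contribute regret $\lesssim L$.

In a good season, $\boldsymbol\mu\ge\boldsymbol\lambda$, and $H^2(\lambda_i,\mu_i)\le4L/k_i$ by the triangle inequality. Fix a power of two $k\ge T_i/2$. Over all seasons that start with $k_i=k$, the expected number of postings of price $i$ is at most $k+xT_i\lesssim k$. Hence the expected sum of $\mathcal H$ over the good seasons is $\lesssim L^2$. Applying Proposition 6 conditionally at the start of each good season gives
$$\mathcal R_n(\sigma';\boldsymbol\lambda)\lesssim L^4/\theta+n\theta^{1+1/x}+n\theta/T.$$
If $\psi>L$, take $\theta=L/\psi$. Since $\psi^{2+1/x}\ge n$ and $\psi^2\ge n/T$, the right side is $\lesssim L^3\psi$. If $\psi\le L$, then $n\le L^3$, and the trivial bound $xn$ suffices.

*Step 2 (lower bound).* We use Proposition 4 with $k=2$ and $q=p_{\kappa-1}$. First take
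$$\epsilon=\tfrac12n^{-x/(2x+1)},\qquad r=\frac{q\epsilon^{1/x}}{64T},\qquad\mathcal G=\{(t,x):1\le t\le T\},\qquad W=T.$$
By (16), $z\le q\epsilon/32$ on $\mathcal G$. Under $\boldsymbol\lambda^0$, a season has no sale with probability at least $63/64$. Condition (17) holds because $nT\le T\epsilon^{-2-1/x}$. Thus
$$\mathcal R_n^*\ge2^{-9}qn\epsilon^{1+1/x}\ge2^{-11}q\,n^{x/(2x+1)}.$$

If $T>n$, this completes the proof. Otherwise take
$$\epsilon=\tfrac12\sqrt{T/n},\qquad r=\frac q{8T},\qquad\mathcal G=\{(1,x)\},\qquad W=1.$$
Here $z=0$ on $\mathcal G$, and a season under $\boldsymbol\lambda^0$ has no sale with probability at least $7/8$. A strategy that satisfies (17) therefore has worst-case regret at least $2^{-7}q\sqrt{n/T}$.

Finally, (16) gives $z\le q/4$ in every state with positive inventory. Under $\boldsymbol\lambda^0$, every posting of price $\kappa-1$ then has gap at least $\epsilon r/2$. A strategy that violates (17) thus has regret at least $q/(128\epsilon)=2^{-6}q\sqrt{n/T}$. $\square$

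## Appendix

**Lemma 1** *For all prices $i$ and all $j\ge0$, $\mathbb E\xi_{i,j}^8\lesssim b_j^{-4}$, with an absolute constant.*

**Proof of Lemma 1** We drop the indices. The exposure $S_k$ after $k$ postings is a sum of independent variables in $[0,2]$, and has mean $k\ell$. Let $\vartheta(w):=w-1-\log w$. By Chernoff's inequality, $\exp(-\frac b2\vartheta(k\ell/b))$ bounds $\mathbb P(S_k\ge b)$ when $k\ell\le b$, and bounds $\mathbb P(S_k\le b)$ when $k\ell\ge b$.

Let $y\ge4/b$. If $\widehat\ell>(1+y)\ell$, then $S_k\ge b$ for $k=\lfloor b/((1+y)\ell)\rfloor$. If $\ell>(1+y)\widehat\ell$, then $S_k<b$ for $k=\lfloor(1+y)b/\ell\rfloor$, and this $k$ satisfies $k\ell\ge(1+y/2)b$.

The function $\vartheta$ decreases on $(0,1]$, increases on $[1,\infty)$, and satisfies $\vartheta(w)\ge\vartheta(1/w)$ for $w\ge1$. Hence
$$\mathbb P(\xi>y)\le2\exp\Big(-\frac b2\,\vartheta\Big(\frac1{1+y/2}\Big)\Big)\le\begin{cases}2e^{-by^2/1024},&4/b\le y\le14,\\2(1+y/2)^{-b/4},&y>14.\end{cases}$$
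Since $b\ge64$, integration against $8y^7\,dy$ gives $\mathbb E\xi^8\lesssim b^{-8}+b^{-4}+8^{-b/4}\lesssim b^{-4}$. $\square$
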